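\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mh}{\hat{\mathcal{M}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}

\title{\LARGE \bf A Short Proof of the Optimality Bound for\\
Scalable Planning in Multi-Agent MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Planning for a team of agents is often made tractable by improving one
agent's policy at a time. Sahabandu, Niu, Clark, and Poovendran showed
that, for monotone submodular rewards, this local search earns about
half of the optimal average reward, up to an error proportional to the
dependence $\delta$ between the agents' transitions. Their proof uses
a submodularity theorem for value functions, a local search theorem for
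matroids, a perturbation theorem for stationary distributions, and a
total variation estimate. We give a self-contained proof that invokes
none of these four results. It consists of telescoping sums over the
agents and one linear identity. It also reduces the error term by at
least half and allows the competing policy to be centralized.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Coverage, tracking, and patrolling by teams of robots are commonly
described by Multi-agent Markov Decision Processes (MDPs). The joint
state space is exponential in the number $m$ of agents, so one looks
for local policies, which can be computed and stored agent by agent.

Sahabandu, Niu, Clark, and Poovendran \cite{source} analyzed a local
search for such policies when the rest of the team can change an
agent's transition law by at most $\delta$. Their main result
\cite[Theorem~2]{source} compares the output $\hat\pi$ with an optimal
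local policy $\pi^{\ast}$:
\begin{multline}
\label{eq:source}
J_{\M}(\pi^{\ast}) \le 4R_{max}\overline{\lambda}m\delta\\
+(1+m\epsilon)J_{\Mh}(\hat\pi)+J_{\M}(\hat\pi).
\end{multline}
Here $J_{\M}$ and $J_{\Mh}$ are the average rewards in the given MDP
and in an approximation with independent agents, $R_{max}$ is the
largest reward, $\epsilon$ is the stopping tolerance, and
$\overline{\lambda}$ is an ergodicity constant.

This paper gives a shorter proof of (\ref{eq:source}), with the
following features.
\begin{itemize}
\item Submodularity is used at a single time step
(Lemma~\ref{lem:exchange}). No set function or matroid on policies is
constructed.
\item Dependence is handled by changing the arguments of one function,
one agent at a time (Lemma~\ref{lem:replace}). No distance between
joint transition laws or between stationary distributions is needed.
\item The constant $4R_{max}$ becomes $2(R_{max}-R_{min})$, and
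$\pi^{\ast}$ may observe the entire state (Theorem~\ref{thm:main}).
\end{itemize}
The reward hypothesis is worded informally in \cite{source}. We state
it precisely in (\ref{eq:reward}). Appendix~A shows that
(\ref{eq:source}) is false under the weakest reading of that wording,
and that our proof also works from the very property that the proof in
\cite{source} uses.

Section~\ref{sec:related} reviews earlier work.
Sections~\ref{sec:background} and \ref{sec:formulation} fix the
notation, model, and algorithm. The proof is in
Section~\ref{sec:optimality}, and Section~\ref{sec:conclusion} sums up.

\section{Related Work}
\label{sec:related}
Transition-independent MDPs were studied in \cite{becker}, and
$\delta$-dependence was introduced in \cite{source}. The only earlier
proof of (\ref{eq:source}) that we know is the original one. It obtains
submodularity of the value in the set of policies from \cite{kumar} and
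applies the matroid local search bound of \cite{fisher}. It then
returns to the dependent MDP through Seneta's perturbation bound
\cite{seneta} and a total variation estimate proved in an appendix.

Lemma~\ref{lem:exchange} is a known inequality. It goes back to
\cite{fisher} and to Vetta's utility games \cite{vetta}, and is an
instance of Roughgarden's smoothness \cite{roughgarden}. The idea of
averaging such an inequality over two independent runs is used by Zhang
et al.\ \cite{zhang} for finite-horizon Markov games, and is the
closest precedent for our use of it. Chen et al.\ \cite{chen} use the
reward model (\ref{eq:reward}) and compare a greedy algorithm with the
centralized optimum through the latter's single-agent marginals, a
device that we also use. Rewards on whole trajectories are treated in
\cite{zolfi}. The results of \cite{zhang,chen,zolfi} all assume a
finite horizon and exactly independent transitions.

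Lemma~\ref{lem:replace} joins two classical tools. One is the
comparison of Markov chains through the Poisson equation
\cite{schweitzer,cao}, which is the dual form of the identity behind
\cite{seneta} and also underlies Stein's method for Markov chains
\cite{bresler}. The other is Lindeberg's replacement of one variable at
a time \cite{lindeberg}. Our contribution is the short route to
(\ref{eq:source}) that these ideas provide together. Both lemmas are
proved in full.

\section{Background and Preliminaries}
\label{sec:background}
We collect the definitions needed from Markov chains and submodularity.
All sets are finite.

\subsection{Markov Chains}
Distributions are row vectors and functions are column vectors. Let
$\osc h=\max h-\min h$ and
$\|\mu-\nu\|_{TV}=\frac12\sum_u|\mu(u)-\nu(u)|$. Subtracting from $h$
the midpoint of its range shows that
\begin{equation}
\label{eq:tv}
|\mu h-\nu h|\le\|\mu-\nu\|_{TV}\,\osc h .
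\end{equation}
Every transition matrix $P$ has a stationary distribution. If $P$ is
ergodic (irreducible and aperiodic), this distribution is unique and
the kernel of $Z=I-P$ consists of the constant functions. The
\emph{group inverse} $Z^{\#}$ \cite{meyer} is the matrix with
$ZZ^{\#}Z=Z$, $Z^{\#}ZZ^{\#}=Z^{\#}$, and $ZZ^{\#}=Z^{\#}Z$. Its
\emph{ergodicity coefficient} is
\[
\Lambda_1(Z^{\#})=\tfrac12\max_{s,t}\sum_u|Z^{\#}_{su}-Z^{\#}_{tu}|.
\]

\subsection{Submodularity}
For a set function $f$, write $B+v=B\cup\{v\}$ and
$f(v\mid B)=f(B+v)-f(B)$. The function is \emph{monotone and
submodular} if, for every element $v$,
\begin{equation}
\label{eq:submod}
f(v\mid B)\ge f(v\mid C)\ge0\quad\text{whenever }B\subseteq C.
\end{equation}
For $x=\{x_1,\ldots,x_m\}$, we put $x_{-i}=\{x_j:j\ne i\}$ and
$x_{<i}=\{x_j:j<i\}$.

\section{Problem Formulation and Algorithm}
\label{sec:formulation}
We now recall the model and the algorithm of \cite{source}.

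\subsection{System Model}
The MDP $\M=(S,A,P,R)$ has states $S=S_1\times\cdots\times S_m$ and
actions $A=A_1\times\cdots\times A_m$. Like the algorithm and analysis
of \cite{source}, we work with the agents' coordinates only; an
environment state is added in Appendix~B. The reward is
\begin{equation}
\label{eq:reward}
R(s,a)=f\big(\{(i,s_i,a_i):i=1,\ldots,m\}\big),
\end{equation}
where $f$ is a nonnegative, monotone, submodular function on sets of
(agent, state, action) triples. We call the set in (\ref{eq:reward})
the \emph{profile} of $(s,a)$. The extreme values of $R$ are $R_{min}$
and $R_{max}$, and $\rho=R_{max}-R_{min}$.

\begin{definition}[\cite{source}]
\label{def:delta}
For $s'\sim P(s,a,\cdot)$, let $\mu_i(s,a,s'_{-i})$ be the conditional
law of $s'_i$ given the other coordinates $s'_{-i}$. The MDP is
\emph{$\delta$-dependent} if any two such laws with the same
$(i,s_i,a_i)$ are within total variation distance $\delta$.
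\end{definition}

A stationary policy $\pi$ chooses the action from the current state,
possibly at random. It is \emph{local} if each agent acts independently
on the basis of its own state. Each induced transition matrix $P_\pi$
is assumed ergodic, so the average reward $J_{\M}(\pi)$ is the expected
reward in stationarity. The constant $\overline{\lambda}$ is the
maximum of $\Lambda_1((I-P_\pi)^{\#})$ over stationary policies.
Admitting randomized policies changes neither the assumption nor the
constant (Appendix~C).

\subsection{Local Search Algorithm}
For each agent $i$, fix a distribution of $(s_{-i},a_{-i})$, and let
$P_i(s_i,a_i,\cdot)$ be the resulting law of $s'_i$. It is an average
of the laws in Definition~\ref{def:delta}, so
\begin{equation}
\label{eq:close}
\|\mu_i(s,a,s'_{-i})-P_i(s_i,a_i,\cdot)\|_{TV}\le\delta .
\end{equation}
The MDP $\Mh$ has reward $R$ and transitions
$\hat P(s,a,s')=\prod_iP_i(s_i,a_i,s'_i)$. As the algorithm
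presupposes, $P_i$ has a unique stationary distribution under each
policy of agent $i$.

Given local policies $\hat\pi_1,\ldots,\hat\pi_m$, draw independent
triples $X_i=(i,s_i,a_i)$, each from the stationary state-action law of
$P_i$ under $\hat\pi_i$. Then $X=\{X_1,\ldots,X_m\}$ is a stationary
profile of $\Mh$ under $\hat\pi$. The \emph{local MDP} $\M_i$ has
transitions $P_i$ and reward
\[
R_i(s_i,a_i)=\E f\big(X_{-i}+(i,s_i,a_i)\big).
\]
Thus $J_{\M_i}(\hat\pi_i)=\E f(X)$ for every $i$, and this common value
is $J_{\Mh}(\hat\pi)$.

The algorithm starts from any local policies, for instance the
uniformly random ones. While some $\M_i$ has optimal value above
$(1+\epsilon)\E f(X)$, it replaces $\hat\pi_i$ by an optimal policy of
$\M_i$ and recomputes the local rewards. Its output therefore satisfies
\begin{equation}
\label{eq:stop}
J_{\M_i}(\sigma)\le(1+\epsilon)\,\E f(X)
\end{equation}
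for every $i$ and every stationary policy $\sigma$ of $\M_i$.

\section{Optimality Analysis}
\label{sec:optimality}
We prove one lemma about the reward and one about the transitions, and
then combine them. The first involves no probability.

\begin{lemma}
\label{lem:exchange}
If $f$ is nonnegative, monotone, and submodular, then for all
$x=\{x_1,\ldots,x_m\}$ and $y=\{y_1,\ldots,y_m\}$,
\[
f(y)\le2f(x)+\sum_{i=1}^m\big[f(x_{-i}+y_i)-f(x)\big].
\]
\end{lemma}

\emph{Proof:} Telescope $f(x\cup y)-f(x)$ and $f(x)-f(\emptyset)$, and
apply (\ref{eq:submod}):
\begin{gather*}
f(y)-f(x)\le\sum_if(y_i\mid x\cup y_{<i})\le\sum_if(y_i\mid x_{-i}),\\
f(x)\ge\sum_if(x_i\mid x_{<i})\ge\sum_if(x_i\mid x_{-i}).
\end{gather*}
Subtract the second line from the first. \hfill$\blacksquare$

The second lemma holds for any reward function.

\begin{lemma}
\label{lem:replace}
Let $\pi$ be a stationary policy, $r(s)$ its expected reward in state
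$s$, and $q$ any stationary distribution of $\hat P_\pi$. Then
$|qr-J_{\M}(\pi)|\le\rho\overline{\lambda}m\delta$.
\end{lemma}

\emph{Proof:} Let $Z=I-P_\pi$ and $h=Z^{\#}(r-c\one)$, where
$c=(R_{max}+R_{min})/2$. Since $|r-c|\le\rho/2$, the definition of
$\Lambda_1$ gives $\osc h\le\rho\overline{\lambda}$. Since
$Z^2Z^{\#}=Z$ and $Z\one=0$, we have $Z(r-Zh)=0$, so $r-Zh$ is
constant. Averaging under the stationary distribution of $P_\pi$ shows
that the constant is $J_{\M}(\pi)$. Averaging under $q=q\hat P_\pi$
then gives
\[
qr-J_{\M}(\pi)=qZh=q\,(\hat P_\pi h-P_\pi h).
\]
It therefore suffices to prove
$|\E h(V)-\E h(U)|\le m\delta\osc h$ for fixed $(s,a)$ and independent
$U\sim P(s,a,\cdot)$ and $V\sim\hat P(s,a,\cdot)$. Write
\begin{multline*}
h(V)-h(U)\\
=\sum_{i=1}^m\big[h(V_{<i},V_i,U_{>i})-h(V_{<i},U_i,U_{>i})\big].
\end{multline*}
Given $(U_{-i},V_{-i})$, the law of $U_i$ is $\mu_i(s,a,U_{-i})$ and
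the law of $V_i$ is $P_i(s_i,a_i,\cdot)$. By (\ref{eq:tv}) and
(\ref{eq:close}), the expectation of the $i$-th term is at most
$\delta\osc h$ in absolute value. \hfill$\blacksquare$

The optimality bound now follows by averaging
Lemma~\ref{lem:exchange}.

\begin{theorem}
\label{thm:main}
Let $\M$ be $\delta$-dependent and let $\hat\pi$ be the output of the
local search. For every stationary policy $\pi^{\ast}$, local or not,
\[
J_{\M}(\pi^{\ast})\le2\rho\overline{\lambda}m\delta
+(1+m\epsilon)J_{\Mh}(\hat\pi)+J_{\M}(\hat\pi).
\]
Since $\rho\le R_{max}$, this implies (\ref{eq:source}).
\end{theorem}

\emph{Proof:} Independently of $X$, draw $(s,a)$ from a stationary
state-action law of $\Mh$ under $\pi^{\ast}$. Let $Y$ be its profile,
with $Y_i=(i,s_i,a_i)$. By stationarity, a state drawn from
$P_i(s_i,a_i,\cdot)$ has the same law as $s_i$. Hence $(s_i,a_i)$ is
stationary in $\M_i$ under the policy $\sigma_i$ given by the
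conditional law of $a_i$ given $s_i$ (chosen arbitrarily at states of
probability zero). By (\ref{eq:stop}),
\begin{equation}
\label{eq:deviate}
\E f(X_{-i}+Y_i)=J_{\M_i}(\sigma_i)\le(1+\epsilon)\,\E f(X).
\end{equation}
Taking expectations in Lemma~\ref{lem:exchange} yields
\begin{equation}
\label{eq:half}
\E f(Y)\le(1+m\epsilon)J_{\Mh}(\hat\pi)+\E f(X).
\end{equation}
By Lemma~\ref{lem:replace}, $\E f(Y)$ and $\E f(X)$ are within
$\rho\overline{\lambda}m\delta$ of $J_{\M}(\pi^{\ast})$ and
$J_{\M}(\hat\pi)$, respectively. \hfill$\blacksquare$

\section{Conclusions}
\label{sec:conclusion}
We derived the optimality bound of \cite{source} directly from the
definitions. The factor $2+m\epsilon$ comes from an inequality between
two profiles at one time step. The factor $m\delta$ comes from
replacing $m$ coordinates, each at the cost allowed by the definition
of $\delta$-dependence. The stopping rule is tested only against
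single-agent marginals of the competing policy, which is why that
policy need not be local.

\section*{Appendix}
These remarks compare our hypotheses with the wording of \cite{source}.
The proof of Theorem~\ref{thm:main} does not use them.

\medskip
\emph{A. The reward hypothesis.}
In \cite{source}, $R$ is said to be monotone and submodular in the
actions for each fixed state. If this places no restriction on how $R$
depends on the state, then (\ref{eq:source}) is false. Take two
independent agents with $S_i=A_i=\{1,2,3\}$, so that $\delta=0$. Each
moves to the state named by its action with probability $0.9$, and to
each other state with probability $0.05$. Let $R=1$ if $s_1=s_2$ and
$R=0$ otherwise. This reward is constant in the actions. From uniformly
random policies we get $R_i\equiv1/3$, so the search stops at once. The
right side of (\ref{eq:source}) is $(2+2\epsilon)/3$, which is at most
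$0.8$ for $\epsilon\le0.2$. Always playing action $1$ earns $0.815$.

An action must therefore carry with it the state of the agent taking
it, as in (\ref{eq:reward}). The proof in \cite{source} uses its reward
hypothesis only to assert that $J_{\Mh}$ is a monotone submodular
function of the set of local policies, tacitly nonnegative. Our proof
also works if this property is assumed in place of (\ref{eq:reward}).
For local $\pi^{\ast}$, the stopping rule gives
\[
J_{\Mh}(\pi^{\ast}_i,\hat\pi_{-i})=J_{\M_i}(\pi^{\ast}_i)
\le(1+\epsilon)J_{\Mh}(\hat\pi).
\]
Lemma~\ref{lem:exchange}, with $f=J_{\Mh}$, $x=\hat\pi$, and
$y=\pi^{\ast}$, then gives
$J_{\Mh}(\pi^{\ast})\le(2+m\epsilon)J_{\Mh}(\hat\pi)$. This is
(\ref{eq:half}), and Lemma~\ref{lem:replace} finishes as before.

\medskip
\emph{B. An environment state.}
The model of \cite{source} mentions an environment coordinate $s_0$,
but its local MDPs and its $\Mh$ omit it. Suppose that $s_0$ moves by a
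kernel $P_0(s_0,\cdot)$ in $\M$, that $\hat P=P_0\prod_iP_i$, that
$s_0$ counts among the other coordinates in
Definition~\ref{def:delta}, and that $f$ and the local policies may
depend on $s_0$. Assume that $\Mh$ is ergodic under local policies and
that $\hat\pi$ has the property that \cite{source} takes from the
algorithm, namely
$J_{\Mh}(\pi_i,\hat\pi_{-i})\le(1+\epsilon)J_{\Mh}(\hat\pi)$ for all
$i$ and all local $\pi_i$. Then the bound of Theorem~\ref{thm:main}
holds for every local $\pi^{\ast}$.

In Lemma~\ref{lem:replace}, take $V_0=U_0$ and keep $V_1,\ldots,V_m$
independent of $U$. In the theorem, run $\hat\pi$ and $\pi^{\ast}$ in
two copies of $\Mh$ that share the environment and otherwise use
independent randomness. Draw $(s_0,X,Y)$ from a stationary law of this
joint chain. The coordinates $(s_0,Y_i,X_{-i})$ evolve as $\Mh$ under
$(\pi^{\ast}_i,\hat\pi_{-i})$, so (\ref{eq:deviate}) holds with middle
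term $J_{\Mh}(\pi^{\ast}_i,\hat\pi_{-i})$. The rest is unchanged.

\medskip
\emph{C. Randomized policies.}
Suppose that all deterministic stationary policies are ergodic. The
matrix of a randomized policy dominates a positive multiple of that of
a deterministic one, so it is ergodic too.

To see that $\overline{\lambda}$ is unchanged, fix states $s,t$ and a
vector $r\in[-1,1]^S$. The linear system $(I-P_\pi)h+g\one=r$, $h(t)=0$
has a unique solution $(h,g)$, and
$h(s)=(Z^{\#}r)(s)-(Z^{\#}r)(t)$. By Cramer's rule, $h(s)$ is a ratio
of affine functions of the action distribution at any one state, with
nonvanishing denominator. It is therefore monotone along segments and
is maximized at a single action. Going through the states in turn makes
$\pi$ deterministic without decreasing $h(s)$. Since
$2\Lambda_1(Z^{\#})$ is the maximum of $h(s)$ over $s$, $t$, and $r$, a
deterministic policy attains $\overline{\lambda}$.

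\end{document}
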